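\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{ass}{A}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\AM}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\SM}{\mathbb{S}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\mq}{\mathbf{q}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\ms}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Warm-started inexact Newton directions for distributed consensus optimization: stability and optimal rates}
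\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study INDO, a distributed second order method of multipliers that approximates Newton directions by Jacobi Overrelaxation (JOR). In its implemented form, the method starts JOR from the previous Newton direction. This warm start lies outside the existing convergence theory, and we ask what it does. We show that it turns the inexactness of the linear solver into inertia. This can destroy convergence: for every number of inner iterations, the implemented method diverges on a two-node quadratic problem. The largest open interval for the spectrum of the inner error propagation matrix that guarantees local convergence is $(-1/7,1/2)$. With a suitably damped dual step, however, the inertia accelerates the method. One warm-started JOR iteration per outer iteration then gives global convergence in $O(\sqrt{\kappa\chi}+\omega/m)$ communication rounds per digit of accuracy. Here $\kappa=M/m$ is the condition number, $\chi$ is the inverse spectral gap, and $\omega\le M$ bounds the variation of the local Hessians. Only the sum of the local convex costs has to be strongly convex. Earlier guarantees for Newton-type methods of multipliers are at least quadratic in $\kappa$. We prove that neither term of the new bound can be improved by any choice of the parameters.
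\end{abstract}

\begin{IEEEkeywords}
Inexact Newton, warm start, proximal method of multipliers, distributed optimization, acceleration, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

The problem of interest is
\begin{equation}\label{prob}
\min_{y\in\RR^n}\sum_{i=1}^N f_i(y),
\end{equation}
where the convex cost $f_i$ is known only to node $i$ of a connected network. The local gradients are $M$-Lipschitz and the average cost is $m$-strongly convex. We write $\kappa=M/m$ and denote by $\chi$ the inverse spectral gap of the network. In this introduction, complexity means the number of communication rounds per digit of accuracy.

Several exact second order methods for \eqref{prob} apply one approximate Newton step to a proximal Augmented Lagrangian and then update the multipliers. ESOM \cite{ESOM} and Newton tracking \cite{NT} invert local Hessians for this purpose. The INDO method of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{INDO} runs JOR on the Newton system and so inverts only diagonal matrices. The global guarantees for these methods need a proximal parameter of order $M^2/m$ and give a complexity at least of order $\kappa^2$; see also the comparison in \cite{DPDM}, which includes quasi-Newton variants. The later JOR-based method of \cite{DINAS} has rate guarantees for a penalty reformulation of \eqref{prob}. In contrast, accelerated first order methods \cite{Scaman,Kovalev,OGT} attain the optimal order $\sqrt{\kappa\chi}$ when every local cost is strongly convex.

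Our question comes from a difference between the method analysed in \cite{INDO} and the method tested there. The analysis assumes the forcing condition of \cite{DES}, and verifies it for sufficiently many JOR iterations started from zero. The experiments use one or two JOR iterations started from the {\em previous Newton direction}. The initial residual is then not bounded by a multiple of the current gradient, so no fixed number of inner iterations ensures the forcing condition. This warm start also differs from the usual practice of starting an inner solver at the current primal point, e.g., \cite{JMX}, which corresponds to the zero direction. Is it safe to reuse the direction, and can it improve the order of the complexity?

The contributions of this paper answer both questions.
\begin{itemize}
\item With a damped dual step, one warm-started JOR iteration gives global complexity $O(\sqrt{\kappa\chi}+\omega/m)$, where $\omega\le M$ bounds the variation of the local Hessians (Theorem \ref{Tmain}). The bound never exceeds $O(\sqrt{\kappa\chi}+\kappa)$. It has the optimal order $\sqrt{\kappa\chi}$ for quadratic costs, and for all costs if $\chi\ge\kappa$. The optimal order is also attained locally for every problem, and globally by a Hessian-free variant.
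\item For arbitrary parameters we find the exact spectral interval that guarantees stability (Theorem \ref{Twindow}). With the parameters recommended in \cite{INDO}, the method can diverge for any number of inner iterations (Proposition \ref{Pdiv}).
\item The order $\sqrt{\kappa\chi}+\omega/m$ is the best that any choice of parameters can guarantee (Theorem \ref{Tlower}). If either the warm start or the dual damping is removed, the complexity is $\Omega(\kappa)$ already for quadratic costs (Proposition \ref{Pboth}).
\end{itemize}

Several ideas that we use have appeared elsewhere. In unconstrained optimization, the reuse of Newton directions and its connection with momentum are known from \cite{Martens,Sutskever,CurveBall}. Our concern is its interaction with the multiplier update. Dynamics with inertia only in the primal variable are studied in \cite{HHF}. Our Lyapunov function is modelled on the energy of the Moore--Gibson--Thompson equation \cite{KLM}. The lower bounds adapt the chain construction of \cite{Scaman} and the heavy-ball cycles of \cite{GTD}. For costs that are strongly convex only on average, the closest accelerated result that we know is \cite{Mudag}. It uses inner consensus loops, and its complexity has an additional factor $\log\kappa$ that is absent here. On the other hand, it allows nonconvex local costs and its leading factor involves the smoothness constant of the average cost, which can be smaller than $M$.

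Section II states the model and recalls INDO. Section III defines the warm-started method and proves its convergence rate. Stability for arbitrary parameters is the subject of Section IV, and Section V contains the lower bounds and the Hessian-free variant. Section VI concludes the paper. One longer proof is given in the Appendix.

\section{Preliminaries}

Blackboard bold letters denote matrices in $\RR^{nN\times nN}$, and bold letters denote vectors $\mx=(x_1;\ldots;x_N)$ with blocks $x_i\in\RR^n$. We use $\|\cdot\|$ for the 2-norm, $\sigma(\cdot)$ for the spectral radius, $\diag(\cdot)$ for the diagonal part of a matrix, and $\|\mx\|_{\BB}^2=\mx^T\BB\mx$. A vector is called consensual if all its blocks are equal.

\begin{ass}\label{A1}
The network is undirected and connected, with $N\ge2$ nodes. The matrix $W\in\RR^{N\times N}$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.
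\end{ass}

Let $\WW=W\otimes I$, let $\lambda_2$ be the smallest positive eigenvalue of $\II-\WW$, and put $\chi=1/\lambda_2$. Denote by $\Pi$ the orthogonal projector onto the range of $\II-\WW$, which is the orthogonal complement of the consensual vectors. Then
\begin{equation}\label{lap}
\lambda_2\Pi\preceq\II-\WW\preceq2\,\diag(\II-\WW)\preceq2\II,\qquad 1-w_{ii}\ge\lambda_2/2.
\end{equation}
The second inequality follows from diagonal dominance, and the last one from comparing diagonal entries in the first.

\begin{ass}\label{A2}
Each $f_i$ is twice continuously differentiable, and there are constants $0<m\le M$ such that, for all $y$,
$$0\preceq\nabla^2f_i(y)\preceq MI,\quad i=1,\ldots,N,\qquad \frac1N\sum_{i=1}^N\nabla^2f_i(y)\succeq mI.$$
\end{ass}

\begin{ass}\label{A3}
For all $y,z$ and $i$ we have $\|\nabla^2f_i(y)-\nabla^2f_i(z)\|\le\omega$.
\end{ass}

Assumption A\ref{A3} only names a constant, since A\ref{A2} implies it with $\omega=M$. The value $\omega=0$ corresponds to quadratic costs. Lipschitz continuity of the Hessians is not required.

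Let $f(\mx)=\sum_if_i(x_i)$, let $\mx^*$ consist of $N$ copies of the solution of \eqref{prob}, and put $\mq^*=-\nabla f(\mx^*)$. By optimality, $\mq^*$ lies in the range of $\Pi$. For a penalty parameter $\alpha>0$ and a proximal parameter $\varepsilon>0$, the Newton system of \cite{ESOM,INDO} at the primal-dual point $(\mx^k,\mq^k)$ is $\HH_k\md=-\mg^k$, where
$$\BB=\alpha(\II-\WW),\qquad \HH_k=\nabla^2f(\mx^k)+\BB+\varepsilon\II,\qquad \mg^k=\nabla f(\mx^k)+\BB\mx^k+\mq^k.$$
One JOR iteration with relaxation parameter $\gamma>0$ is
\begin{equation}\label{jor}
\md\mapsto\md-\PP_k^{-1}(\HH_k\md+\mg^k),\qquad \PP_k=\gamma^{-1}\diag(\HH_k).
\end{equation}
Its iteration matrix is $\TT_k=\II-\PP_k^{-1}\HH_k$.

\section{Warm-Started Distributed Inexact Newton Algorithm}

We now state the method. For $\tau=1$ it is the method implemented in \cite{INDO}; the dual damping factor $\tau$ is the only new parameter.

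\medskip
\noindent{\bf W-INDO-$\ell$ method}

\noindent Input: $\mx^0,\md^{-1}\in\RR^{nN}$, $\mq^0=0$, $\alpha,\varepsilon,\gamma>0$, $\tau\in(0,1]$, $\ell\ge1$. For $k=0,1,\ldots$
\begin{itemize}
\item[S1] Compute $\md^k$ by $\ell$ iterations \eqref{jor}, starting from $\md^{k-1}$.
\item[S2] Set $\mx^{k+1}=\mx^k+\md^k$.
\item[S3] Set $\mq^{k+1}=\mq^k+\tau\BB\mx^{k+1}$.
\end{itemize}
\medskip

An outer iteration takes $\ell$ communication rounds, because a node that receives $d_j^k$ can update its copy of $x_j^k$. We speak of a cold start if S1 starts from zero instead. The following lemma is the basis for all our results.

\begin{lemma}\label{Linertia}
Let A\ref{A1}--A\ref{A2} hold, and let $\ell=1$ or $\sigma(\TT_k)<1$. Then S1 is equivalent to
\begin{equation}\label{inertia}
\KK_k(\md^k-\md^{k-1})+\HH_k\md^k=-\mg^k,\qquad \KK_k=\HH_k\TT_k^\ell(\II-\TT_k^\ell)^{-1}.
\end{equation}
The matrix $\KK_k$ is symmetric, $\KK_k+\HH_k\succ0$, and $\KK_k=\PP_k-\HH_k$ for $\ell=1$. If $\HH_k\preceq\PP_k$, then $\sigma(\TT_k)<1$ and $0\preceq\KK_k\preceq\PP_k-\HH_k$ for every $\ell$.
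\end{lemma}

{\em Proof.} We drop the subscript $k$. The matrix $\SM=\HH^{1/2}\TT\HH^{-1/2}=\II-\HH^{1/2}\PP^{-1}\HH^{1/2}$ is symmetric and $\SM\prec\II$, so $\SM^\ell\prec\II$ under either hypothesis. Step S1 reads $\md^k+\HH^{-1}\mg^k=\TT^\ell(\md^{k-1}+\HH^{-1}\mg^k)$, that is,
$$(\II-\TT^\ell)(\md^k+\HH^{-1}\mg^k)=-\TT^\ell(\md^k-\md^{k-1}).$$
This is \eqref{inertia}. Furthermore,
\begin{equation}\label{Ksym}
\KK=\HH^{1/2}\SM^\ell(\II-\SM^\ell)^{-1}\HH^{1/2},\qquad \KK+\HH=\HH^{1/2}(\II-\SM^\ell)^{-1}\HH^{1/2},
\end{equation}
and the last matrix equals $\PP$ for $\ell=1$. If $\HH\preceq\PP$, the eigenvalues $t$ of $\SM$ lie in $[0,1)$, where $0\le t^\ell/(1-t^\ell)\le t/(1-t)$. $\Box$

With a cold start the same computation gives $(\KK_k+\HH_k)\md^k=-\mg^k$, so inexactness only changes the proximal term. With the warm start, $\KK_k$ multiplies the second difference of the iterates and acts as a mass. To exploit this we choose
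\begin{equation}\label{par}
\alpha=\frac{M}{\lambda_2},\qquad \gamma=\frac14,\qquad \varepsilon=2\sqrt{\alpha m}+60\,\omega,\qquad \tau=\frac{m}{64\,\varepsilon}.
\end{equation}
By \eqref{lap} we then have $\BB\succeq M\Pi$ and $m\le M\le2\alpha$. Hence $m\le\varepsilon$ and $\tau\le1/64$.

The convergence proof uses only a relation of the form
\begin{equation}\label{scheme}
\KK(\md^k-\md^{k-1})+\varepsilon\md^k+\nabla f(\my^k)+\BB\mx^{k+1}+\mq^k=\me^k,
\end{equation}
in which $\KK$ is a fixed symmetric matrix and
\begin{equation}\label{cond}
0\preceq\tau\KK\preceq\frac{\varepsilon}{10}\II,\qquad
\|\me^k\|\le\frac{\varepsilon}{10}\big(\|\md^k\|+\|\md^{k-1}\|\big),\qquad
2M\|\my^k-\mx^{k+1}\|^2\le\|\md^k-\md^{k-1}\|_{\KK}^2.
\end{equation}
The freedom in $\my^k$ will be used in Section V.

\begin{lemma}\label{Lscheme}
Let A\ref{A1}--A\ref{A3} hold, and let $\ell=1$ or $\omega=0$. Then W-INDO-$\ell$ with parameters \eqref{par} satisfies \eqref{scheme}--\eqref{cond} with $\KK=\KK_0$ and $\my^k=\mx^{k+1}$.
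\end{lemma}

{\em Proof.} By \eqref{lap}, both $M\II$ and $\BB$ are bounded above by $2\,\diag(\BB)$. Therefore $\HH_k\preceq4\,\diag(\BB)+\varepsilon\II\preceq\PP_k$, and Lemma \ref{Linertia} gives
$$0\preceq\KK\preceq\PP_0-\HH_0\preceq(4M+4\alpha+3\varepsilon)\II\preceq(12\alpha+3\varepsilon)\II.$$
Since $4\alpha m\le\varepsilon^2$ and $m\le\varepsilon$,
\begin{equation}\label{mass}
\tau(12\alpha+3\varepsilon)=\frac{12\alpha m}{64\varepsilon}+\frac{3m}{64}\le\frac{6\varepsilon}{64}<\frac{\varepsilon}{10}.
\end{equation}
Relation \eqref{inertia} is \eqref{scheme} with
$$\me^k=\big(\nabla f(\mx^{k+1})-\nabla f(\mx^k)-\nabla^2f(\mx^k)\md^k\big)+(\KK_0-\KK_k)(\md^k-\md^{k-1}).$$
This vector vanishes if $\omega=0$. If $\ell=1$, then $\KK_0-\KK_k=4\,\diag(\mathbb{E})-\mathbb{E}$ with $\mathbb{E}=\nabla^2f(\mx^0)-\nabla^2f(\mx^k)$, and $\|\mathbb{E}\|\le\omega$. Thus $\|\me^k\|\le\omega\|\md^k\|+5\omega\|\md^k-\md^{k-1}\|$, and it remains to use $6\omega\le\varepsilon/10$. $\Box$

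Put $\uu^k=\mx^k-\mx^*$, and let $\pp^k$ be the vector in the range of $\Pi$ with $\BB\pp^k=\mq^k-\mq^*$. Step S3 becomes
\begin{equation}\label{pupd}
\pp^{k+1}=\pp^k+\tau\Pi\uu^{k+1}.
\end{equation}
We measure the error by
$$E^k=F(\uu^k)+\|\uu^k\|_{\BB}^2+\|\pp^k\|_{\BB}^2,\qquad F(\uu)=f(\mx^*+\uu)-f(\mx^*)-\nabla f(\mx^*)^T\uu\ge0.$$
The next lemma is a version of the restricted strong convexity argument in \cite{EXTRA}.

\begin{lemma}\label{Lrsc}
Under A\ref{A1}--A\ref{A2} and \eqref{par}, $E^k\ge\frac m4\|\uu^k\|^2+m\|\pp^k\|^2$.
\end{lemma}

{\em Proof.} Write $\uu=\uu^k$ and $\bar\uu=\uu-\Pi\uu$. The consensual vector $\bar\uu/2$ is the midpoint of $\uu$ and $-\Pi\uu$. Convexity and A\ref{A2} give
$$F(\uu)\ge2F(\bar\uu/2)-F(-\Pi\uu)\ge\frac m4\|\bar\uu\|^2-\frac M2\|\Pi\uu\|^2.$$
Now add $\|\uu\|_{\BB}^2\ge M\|\Pi\uu\|^2$ and $\|\pp^k\|_{\BB}^2\ge M\|\pp^k\|^2$. $\Box$

With $(\uu,\md,\pp)=(\uu^k,\md^{k-1},\pp^k)$, define the Lyapunov function
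\begin{align*}
V^k={}&\frac12\|\md\|_{\KK}^2+\frac\varepsilon3\|\md\|^2+F(\uu)+\frac12\|\uu\|_{\BB}^2+\pp^T\BB\uu+\frac32\|\pp\|_{\BB}^2\\
&+\tau\md^T\KK(3\uu+\pp)+\tau\varepsilon\,\uu^T\Big(\frac32\uu+\pp\Big).
\end{align*}
The proof of the following lemma is in the Appendix.

\begin{lemma}\label{Llyap}
Let A\ref{A1}--A\ref{A2} and \eqref{par} hold. Suppose that sequences with $\mq^0=0$ satisfy S2, S3 and \eqref{scheme}--\eqref{cond}. Then, for all $k\ge0$,
\begin{gather}
\frac\varepsilon3\|\md^{k-1}\|^2+\frac16E^k\le V^k\le\frac2\tau\big(\varepsilon\|\md^{k-1}\|^2+\tau E^k\big),\label{equiv}\\
V^{k+1}-V^k\le-\frac14\big(\varepsilon\|\md^k\|^2+\tau E^{k+1}\big).\label{descent}
\end{gather}
\end{lemma}

We can now prove the main result.

\begin{te}\label{Tmain}
Let A\ref{A1}--A\ref{A3} hold. For any $\mx^0$ and $\md^{-1}$, W-INDO-1 with parameters \eqref{par} satisfies
\begin{equation}\label{rate}
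\|\mx^k-\mx^*\|^2\le\frac{24V^0}{m}\Big(1+\frac\tau8\Big)^{-k},\qquad \frac1\tau=128\sqrt{\kappa\chi}+3840\,\frac\omega m,
\end{equation}
where $V^0\le\frac{2\varepsilon}{\tau}\|\md^{-1}\|^2+6\alpha\|\mx^0-\mx^*\|^2+\frac2M\|\nabla f(\mx^*)\|^2$. If $\omega=0$, the same holds for W-INDO-$\ell$ with any $\ell$.
\end{te}

{\em Proof.} Lemmas \ref{Lscheme} and \ref{Llyap} give $V^{k+1}-V^k\le-\frac\tau8V^{k+1}$. Lemma \ref{Lrsc} and \eqref{equiv} give $\|\uu^k\|^2\le24V^k/m$, which proves \eqref{rate}. The bound on $V^0$ follows from \eqref{equiv}, since $F(\uu^0)+\|\uu^0\|_{\BB}^2\le3\alpha\|\uu^0\|^2$ and $\|\pp^0\|_{\BB}^2\le\|\mq^*\|^2/M$. $\Box$

Near the solution the term $\omega/m$ can be dropped. We use Ostrowski's theorem \cite[Section 10.1]{OR}: if a map is differentiable at a fixed point and its derivative there has spectral radius $\rho<1$, then the iterates converge locally, with asymptotic R-linear factor at most $\rho$.

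\begin{prop}\label{Plocal}
Let A\ref{A1}--A\ref{A2} hold, and use \eqref{par} with $\omega$ replaced by zero. For every $\ell$, W-INDO-$\ell$ converges once $(\uu^k,\md^{k-1},\pp^k)$ is sufficiently small, with asymptotic factor at most $\big(1+1/(1024\sqrt{\kappa\chi})\big)^{-1/2}$.
\end{prop}

{\em Proof.} We have $\md^k=\TT_k^\ell\md^{k-1}-\sum_{j=0}^{\ell-1}\TT_k^j\PP_k^{-1}\mg^k$. The matrices depend continuously on $\mx^k$. The vectors $\md^{k-1}$ and $\mg^k$ are differentiable functions of the state $(\uu^k,\md^{k-1},\pp^k)$ and vanish at the origin. Hence the iteration map is differentiable at the origin, and its derivative is the iteration map of the quadratic problem with Hessian $\nabla^2f(\mx^*)$. For that problem, $V^k$ is a positive definite quadratic form of the state and $V^{k+1}\le V^k/(1+\tau/8)$. This bounds the spectral radius. $\Box$

\section{Stability of the Warm-Started Newton Step}

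We now allow arbitrary parameters, including the undamped dual step $\tau=1$, and ask how accurate the inner solver must be. The linearization in the proof of Proposition \ref{Plocal} is valid for all parameters. So we consider quadratic costs, put $\AM=\nabla^2f$, and drop the subscript $k$ from the matrices. Let $\ell=1$ or $\sigma(\TT)<1$. By \eqref{inertia} and \eqref{pupd},
\begin{equation}\label{lin}
\KK(\md^k-\md^{k-1})+\varepsilon\md^k+\big(\AM+(1-\tau)\BB\big)\uu^{k+1}+\BB\pp^{k+1}=0.
\end{equation}

Let $(\uu,\md,\pp)$ be a complex eigenvector of the iteration map, with eigenvalue $z\ne0$. If $z=1$, then $\md=0$, $\Pi\uu=0$ and $\AM\uu+\BB\pp=0$. This gives $\uu^H\AM\uu=0$, so $\uu=\pp=0$ by A\ref{A2}, which is impossible. We may therefore put $\xi=z/(z-1)$, and $|z|<1$ is equivalent to $\mathrm{Re}\,\xi<1/2$. Step S2 and \eqref{pupd} give $\md=\uu/\xi$ and $\pp=\tau\xi\Pi\uu$. Thus $\uu\ne0$, and \eqref{lin} becomes
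\begin{equation}\label{pencil}
\Big(\tau\xi^3\BB+\xi^2\big(\AM+(1-\tau)\BB\big)+\varepsilon\xi\II+\KK\Big)\uu=0.
\end{equation}
The coefficients need not commute, but they are symmetric. This reduces the question to a scalar one.

\begin{lemma}\label{Lcubic}
Let $a,b\ge0$, $a+b>0$, $r\in\RR$ and $h=a+b+\varepsilon$. All roots of
\begin{equation}\label{cubic}
\tau b\,\xi^3+\big(a+(1-\tau)b\big)\xi^2+\varepsilon\xi+r
\end{equation}
have real part less than $1/2$ if and only if
\begin{equation}\label{RH}
8r+4\varepsilon+2a+(2-\tau)b>0\qquad\mbox{and}\qquad \tau br<(a+b)h.
\end{equation}
If one of these inequalities is strictly reversed, some root has real part greater than $1/2$.
\end{lemma}

{\em Proof.} In powers of $\xi-1/2$, the coefficients of \eqref{cubic} are
$$c_3=\tau b,\qquad c_2=a+b+\frac{\tau b}{2},\qquad c_1=h-\frac{\tau b}{4},\qquad c_0=r+\frac\varepsilon2+\frac a4+\frac{(2-\tau)b}{8}.$$
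Here $c_3\ge0$ and $c_1,c_2>0$. The Routh--Hurwitz conditions are $c_0>0$ and $c_1c_2-c_0c_3>0$, and expansion gives $c_1c_2-c_0c_3=(a+b)h-\tau br$. If all roots have real part at most $1/2$, the weak forms of these conditions hold by continuity. $\Box$

Call a real common eigenvector $\uu$ of $\AM,\BB,\KK$, with eigenvalues $a,b,r$, a {\em mode}. Since $h+r>0$, the number $\xi=1$ is not a root of \eqref{cubic}. Reversing the above computation, every nonzero root gives a complex trajectory $\uu^k=z^k\uu$ with $z=\xi/(\xi-1)$. Its real and imaginary parts are trajectories of the method. Indeed, any $\pp^0$ in the range of $\Pi$ is compatible with $\mq^0=0$, after adding to the costs suitable linear terms with zero sum.

\begin{te}\label{Twindow}
Let A\ref{A1}--A\ref{A2} hold, let $\alpha,\varepsilon,\gamma>0$ and $\tau\in(0,1]$, and let $\TT$ be the JOR matrix at $\mx^*$. If all eigenvalues of $\TT^\ell$ lie in
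$${\cal I}_\tau=\Big(-\frac{2-\tau}{6+\tau},\ \frac{1}{1+\tau}\Big),$$
then W-INDO-$\ell$ converges locally linearly, and globally if the costs are quadratic. For each $\tau$, this statement becomes false if ${\cal I}_\tau$ is replaced by any larger open interval. In particular, ${\cal I}_1=(-1/7,1/2)$.
\end{te}

{\em Proof.} It suffices to treat quadratic costs. The map $s\mapsto s/(1-s)$ sends ${\cal I}_\tau$ onto $(-(2-\tau)/8,\,1/\tau)$. By \eqref{Ksym},
$$-\frac{2-\tau}{8}\HH\prec\KK\prec\frac1\tau\HH.$$
Take a unit vector $\uu$ in \eqref{pencil} and multiply by $\uu^H$. Then $\xi$ is a root of \eqref{cubic} with $a=\uu^H\AM\uu$, $b=\uu^H\BB\uu$ and $r=\uu^H\KK\uu$. We have $a+b>0$ by A\ref{A2}, and $-(2-\tau)h/8<r<h/\tau$. These bounds imply \eqref{RH}, so $|z|<1$.

For sharpness take $N=2$, $n=1$, $w_{ij}=1/2$ and $f_i''=a$. Given $-1<t_1<t_0<1$ and $0<a<1-t_0$, put $\varepsilon=1-t_0-a$ and $\alpha=t_0-t_1$, and choose $\gamma$ so that $\PP=\II$. The eigenvalues of $\TT$ are $t_0$ and $t_1$. The mode $(1;-1)$ has
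$$b=t_0-t_1,\qquad h=1-t_1,\qquad r=h\,t_1^\ell/(1-t_1^\ell).$$
If $t_1^\ell$ and $t_0^\ell$ are both slightly larger than $1/(1+\tau)$, then $\tau r>h$. The second inequality in \eqref{RH} is then strictly reversed for small $a$.

Next fix $s$ slightly below the left endpoint of ${\cal I}_\tau$. Take $\ell$ odd, $t_1^\ell=s$ and $t_0^\ell=1/4$. As $\ell\to\infty$, we have $a+\varepsilon\to0$ and $b,h\to2$. The left side of the first inequality in \eqref{RH} tends to $2\big(8s/(1-s)+2-\tau\big)<0$. In both cases there is an unbounded trajectory. $\Box$

Convergence of the inner solver is therefore not enough. This affects the parameters used in \cite[Section V]{INDO}, which are
\begin{equation}\label{old}
\tau=1,\qquad\alpha=\varepsilon=M,\qquad\gamma=\frac{2\big(m+\varepsilon+\alpha(1-\max_iw_{ii})\big)}{M+2\alpha+\varepsilon}.
\end{equation}

\begin{prop}\label{Pdiv}
For every $\ell\ge1$ there are a two-node network, scalar quadratic costs with $f_i''=1$, and initial values such that, with parameters \eqref{old}, JOR is convergent but the iterates of W-INDO-$\ell$ are unbounded.
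\end{prop}

{\em Proof.} Here $m=M=1$, and \eqref{old} gives $\PP=2\II$ and $\TT=-(\II-\WW)/2$. Choose $w_{12}=(3/4)^{1/\ell}$, so that $\sigma(\TT)=w_{12}<1$. The mode $(1;-1)$ has $a=1$, $b=2w_{12}\ge3/2$ and $h=2+b$. For even $\ell$ we have $r=3h$, and $br>(1+b)h$. For odd $\ell$ we have $r=-3h/7$, and $8r+6+b<0$. Lemma \ref{Lcubic} applies. $\Box$

An example with $\ell=1$ can be checked by hand. Take $f_1=f_2=y^2/2$, $w_{ij}=1/2$, $\mx^0=(1;-1)$ and $\md^{-1}=0$. The first node generates
$$1,\ 0,\ \tfrac12,\ -\tfrac12,\ \tfrac12,\ -\tfrac34,\ \tfrac34,\ldots,\qquad x_1^{k+3}=x_1^{k+1}-\tfrac12x_1^k,$$
which grows roughly like $1.19^k$. With a cold start the method converges on this problem. There is no conflict with the convergence theorem of \cite{INDO}, whose hypotheses are not met.

Theorem \ref{Twindow} also gives a repair that keeps $\tau=1$ and $\alpha=\varepsilon=M$. For these values, \eqref{lap} implies $\frac13\diag(\HH)\preceq\HH\preceq2\,\diag(\HH)$. With $\gamma=1/2$ the eigenvalues of $\TT$ lie in $[0,5/6]$. Since $(5/6)^4<1/2$, any $\ell\ge4$ gives local convergence on every network.

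\section{Performance Analysis: Lower Bounds and a Hessian-Free Variant}

\subsection{Optimality of the convergence rate}

In this subsection and the next, the network is a ring with $N=4J\ge16$ nodes and all nonzero weights equal to $1/3$. The eigenvalues of $I-W$ are $\frac43\sin^2(\pi j/N)$. The largest is $4/3$, and
\begin{equation}\label{ring}
\frac{1}{3J^2}\le\lambda_2\le\frac1{18}.
\end{equation}
Let $M\ge2m$ and $0\le\omega\le M-m$. Denote by ${\cal F}_\omega$ the class of problems, of any dimension $n$, whose local Hessians are Lipschitz continuous and satisfy A\ref{A3} and $mI\preceq\nabla^2f_i\preceq MI$. A method with fixed parameters {\em has rate} $\rho\in(0,1)$ on ${\cal F}_\omega$ if, for some $C$,
\begin{equation}\label{defrate}
\|\mx^k-\mx^*\|\le C\rho^k\big(\|\mx^0-\mx^*\|+\|\md^{-1}\|+\|\nabla f(\mx^*)\|\big)
\end{equation}
for all problems in the class, all initial values and all $k$. Theorem \ref{Tmain} provides a rate with $1/(1-\rho)=O(\sqrt{\kappa\chi}+\omega/m)$.

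\begin{te}\label{Tlower}
If W-INDO-1 with any parameters $\alpha,\varepsilon,\gamma,\tau$ has rate $\rho$ on ${\cal F}_\omega$, then
$$\frac{1}{1-\rho}\ge\max\Big\{\frac{\sqrt{\kappa\chi}}{7},\ \frac{\omega}{40\,m}\Big\}.$$
\end{te}

{\em Proof.} For the first bound we follow \cite{Scaman}. Let $\nu\in(0,1)$ solve $(1-\nu)^2/\nu=8/(\kappa-1)$. For $y\in\RR^n$ put
$$\phi_0=(1-y_1)^2,\qquad\phi_j=(y_j-y_{j+1})^2\ \ (1\le j<n),\qquad\phi_n=(1-\nu)y_n^2.$$
Give every node the cost $\frac m2\|y\|^2$. Add $\frac{M-m}{4}\sum_{j\ \mathrm{even}}\phi_j$ at nodes $1,\ldots,J$, and $\frac{M-m}{4}\sum_{j\ \mathrm{odd}}\phi_j$ at nodes $2J+1,\ldots,3J$. This problem is in ${\cal F}_0$, and substitution shows that its solution is $y_j^*=\nu^j$. For $\mx^0=\md^{-1}=0$, the bracket in \eqref{defrate} is bounded independently of $n$.

Diagonal scalings preserve zero coordinates. Hence coordinate $j+1$ can first become nonzero only at a node that holds $\phi_j$ and has received a nonzero coordinate $j$. Information travels one edge per iteration, and the two groups of nodes are more than $J$ edges apart. So coordinate $n$ still vanishes at all nodes for $k=J(n-1)$, and $\|\mx^k-\mx^*\|\ge\nu^n$. Letting $n\to\infty$ gives $\rho^J\ge\nu$. By \eqref{ring},
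$$1-\rho\le\frac1J\ln\frac1\nu\le\frac{1-\nu}{J\sqrt\nu}\le\sqrt{\frac{24\lambda_2}{\kappa-1}}\le\frac{7}{\sqrt{\kappa\chi}}.$$

For the second bound, give all nodes the same cost $\varphi$ on $\RR^2$, identified with the complex plane, and use consensual initial values. The iterates remain consensual, with common block $y^k$, and $\mq^k=0$. Whenever $\nabla^2\varphi(y^k)=mI$, the method reads
\begin{equation}\label{hb}
\beta(y^{k+1}-2y^k+y^{k-1})+c(y^k-y^{k-1})+\nabla\varphi(y^k)=0,
\end{equation}
where $c=m+\varepsilon$, $\beta=(c+2\alpha/3)/\gamma$ and $y^{-1}=y^0-d_i^{-1}$.

First take $\varphi=\frac m2|y|^2$. The roots $z_1,z_2$ of $\beta(z-1)^2+c(z-1)+mz$ must have modulus at most $\rho$. Thus this polynomial is positive at $z=-1$, which means $4\beta-2c>m$. Moreover,
$$\frac{2}{1-\rho}\ge\frac1{1-z_1}+\frac1{1-z_2}=\frac{c+m}{m}.$$
This proves the claim if $c>\omega/20$. We exclude the case $c\le\omega/20$ by a polygonal cycle of the type introduced in \cite{GTD}.

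For integers $Q\ge2$ let $s_Q=(4\beta-2c)\sin^2(\pi/Q)$. Then $s_2>m$, $s_{Q+1}\ge s_Q/2$ and $s_Q\to0$. Take the smallest $Q\ge2$ with $s_Q\le2\omega/3$, and put
$$\vartheta=\frac{2\pi}{Q},\qquad\zeta=\frac{s_Q-m-\mathrm{i}\,c\sin\vartheta}{\omega},\qquad y^k=e^{\mathrm{i}k\vartheta}.$$
This sequence solves \eqref{hb} if $\nabla\varphi(y^k)=(m+\omega\zeta)y^k$. For $Q=2$ we have $\zeta\in(0,1)$. For $Q\ge3$ we have $s_Q>\omega/3$ and $m<c\le\omega/20$, so $\mathrm{Re}\,\zeta\in[1/4,3/4]$ and $|\mathrm{Im}\,\zeta|\le\vartheta/20$. In both cases
\begin{equation}\label{arg}
\Big|\arg\frac{1-\zeta}{\zeta}\Big|\le8\,|\mathrm{Im}\,\zeta|<\frac\vartheta2.
\end{equation}

Let ${\cal C}$ be the convex hull of the points $\zeta y^k$. Its normal cone at $\zeta y^k$ consists of the vectors that make an angle of at most $\vartheta/2$ with $\zeta y^k$. By \eqref{arg}, $y^k-\zeta y^k$ is interior to this cone. Hence the projection onto ${\cal C}$ equals $\zeta y^k$ in a neighborhood of $y^k$. This projection is $1$-Lipschitz and is the gradient of the convex function $\psi(y)=\max_{v\in{\cal C}}(v^Ty-|v|^2/2)$.

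Let $\tilde\psi$ be the convolution of $\psi$ with a smooth probability density supported in a sufficiently small ball around zero, and put $\varphi=\frac m2|y|^2+\omega\tilde\psi$. The Hessian of $\varphi$ is Lipschitz continuous and lies between $mI$ and $(m+\omega)I$, so the problem is in ${\cal F}_\omega$. Also $\nabla\varphi(y^k)=(m+\omega\zeta)y^k$ and $\nabla^2\varphi(y^k)=mI$. The method therefore cycles, contrary to \eqref{defrate}. $\Box$

\subsection{The roles of the warm start and of the dual damping}

For quadratic costs with $\kappa$ much larger than $\chi$, neither ingredient of Theorem \ref{Tmain} can be omitted.

\begin{prop}\label{Pboth}
(i) Suppose that the cold-started method, with any $\ell$ and $\tau$, has rate $\rho$ on ${\cal F}_0$, and that JOR is convergent on this class. Then $\ell/(1-\rho)\ge\kappa/2$.
(ii) If W-INDO-1 with $\tau=1$ has rate $\rho$ on ${\cal F}_0$, then $1/(1-\rho)\ge\kappa/24$.
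\end{prop}

{\em Proof.} Let $n=2$, and let every local Hessian have diagonal entries $(M+m)/2$ and off-diagonal entries $(M-m)/2$. Then $\PP=\beta\II$ for some $\beta>0$. There is a mode for each $a\in\{m,M\}$ and each eigenvalue $b$ of $\BB$. Every mode satisfies $h<2\beta$. In (i) this is the convergence of JOR, and in (ii) it follows from the first inequality in \eqref{RH} with $r=\beta-h$. Hence $\beta>M/2$ and $\beta>2\alpha/3$.

(i) On the mode $(a,b)=(m,0)$, an outer iteration multiplies the error by $1-\frac m\beta\sum_{j=0}^{\ell-1}t^j$, where $t=1-h/\beta\in(-1,1)$. This factor is at least $1-2\ell/\kappa$.

(ii) Since $1-\xi=1/(1-z)$, it suffices to find a mode for which \eqref{cubic} has a root with $\mathrm{Re}\,\xi\le-\kappa/24$. Let $b=\alpha\lambda_2$, so that $b<\beta/12$ by \eqref{ring}. If $b<m$, the three roots for the mode $(M,b)$ have sum $-M/b<-\kappa$. If $b\ge m$, the second inequality in \eqref{RH} for the mode $(m,b)$ gives $\beta<3h\le6b+3\varepsilon$. Then $\varepsilon>\beta/6>M/12$, and the two roots for the mode $(m,0)$ have sum $-\varepsilon/m<-\kappa/12$. $\Box$

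\subsection{A Hessian-free variant}

The cycle in Theorem \ref{Tlower} exists because the Hessians at the iterates miss the curvature between them. Apart from the diagonal scaling, W-INDO-1 uses the Hessian only in the expression $\nabla f(\mx^k)+\nabla^2f(\mx^k)\md^{k-1}$, which approximates $\nabla f(\mx^k+\md^{k-1})$. This suggests replacing S1 by the Nesterov-type step
\begin{equation}\label{free}
\my^k=\mx^k+\md^{k-1},\qquad
\md^k=\md^{k-1}-\frac{\nabla f(\my^k)+\BB\my^k+\mq^k+\varepsilon\md^{k-1}}{2M+2\alpha+\varepsilon}.
\end{equation}
An iteration then takes one gradient evaluation and one communication round.

\begin{prop}
Let A\ref{A1}--A\ref{A2} hold, and use \eqref{par} with $\omega$ replaced by zero. From any initial values, the method \eqref{free}, S2, S3 satisfies the bounds of Theorem \ref{Tmain} with $1/\tau=128\sqrt{\kappa\chi}$.
\end{prop}

{\em Proof.} Since $\mx^{k+1}-\my^k=\md^k-\md^{k-1}$, relation \eqref{free} is \eqref{scheme} with $\me^k=0$ and $\KK=(2M+2\alpha)\II-\BB$. We have $2M\II\preceq\KK\preceq6\alpha\II$, which together with \eqref{mass} gives \eqref{cond}. Lemma \ref{Llyap} applies, and we conclude as in Theorem \ref{Tmain}. $\Box$

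\section{Conclusions}

Starting the inner solver of INDO from the previous Newton direction adds inertia to the method. With the full dual step, stability is guaranteed when the spectrum of the inner error propagation matrix lies in $(-1/7,1/2)$, and this interval cannot be enlarged. With a damped dual step, one JOR iteration per outer iteration has worst-case complexity of exact order $\sqrt{\kappa\chi}+\omega/m$, at the same cost per iteration as INDO. For nonquadratic costs, our global result covers one inner iteration, while the local results cover any number. The parameters require knowledge of $m$, $M$ and $\lambda_2$. The numerical constants were chosen to keep the proofs short, and we have not tested the methods experimentally.

\section*{Appendix}

{\bf Proof of Lemma \ref{Llyap}.}
Since $\tau\varepsilon=m/64$, Lemma \ref{Lrsc} gives, at every iteration,
\begin{equation}\label{small}
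\tau\varepsilon\|\uu\|^2\le\frac{E}{16},\qquad\tau\varepsilon\|\pp\|^2\le\frac E{64},\qquad\tau\varepsilon\|3\uu+\pp\|^2\le E.
\end{equation}

We first prove \eqref{equiv}. The form $\frac12s^2+st+\frac32t^2$ has eigenvalues $1\pm1/\sqrt2$, so
$$\frac14E\le F(\uu)+\frac12\|\uu\|_{\BB}^2+\pp^T\BB\uu+\frac32\|\pp\|_{\BB}^2\le\frac74E.$$
By \eqref{cond} and \eqref{small},
$$|\tau\md^T\KK(3\uu+\pp)|\le\frac12\|\md\|_{\KK}^2+\frac{\tau^2}{2}\|3\uu+\pp\|_{\KK}^2\le\frac12\|\md\|_{\KK}^2+\frac E{20},\qquad
-\frac E{32}\le\tau\varepsilon\,\uu^T\Big(\frac32\uu+\pp\Big)\le\frac E8.$$
Now \eqref{equiv} follows from $\frac14-\frac1{20}-\frac1{32}>\frac16$, $\frac74+\frac1{20}+\frac18<2$ and $\|\md\|_{\KK}^2\le\frac{\varepsilon}{10\tau}\|\md\|^2$.

To prove \eqref{descent}, write
$$(\uu,\md,\pp)=(\uu^{k+1},\md^k,\pp^{k+1}),\qquad(\uu_-,\md_-,\pp_-)=(\uu^k,\md^{k-1},\pp^k).$$
Let $\Delta[\cdot]$ be the value of an expression at the first triple minus its value at the second. Put $\me=\me^k$, $\my=\my^k-\mx^*$, $\ms=\nabla F(\my)$ and $\delta=\frac14\|\md-\md_-\|_{\KK}^2$. By \eqref{scheme} and \eqref{pupd},
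\begin{equation}\label{err}
\KK(\md-\md_-)+\varepsilon\md+\ms+\BB(\uu+\pp_-)=\me,\qquad\BB(\uu+\pp_-)=(1-\tau)\BB\uu+\BB\pp.
\end{equation}
The function $F$ is convex with $M$-Lipschitz gradient, $F(0)=0$ and $\nabla F(0)=0$. The standard inequalities for such functions \cite[Theorem 2.1.5]{Nesterov} and the last condition in \eqref{cond} give
$$F(\uu)\le F(\my)+\ms^T(\uu-\my)+\delta,\qquad F(\uu_-)\ge F(\my)+\ms^T(\uu_--\my),\qquad0\ge F(\my)-\ms^T\my+\frac{\|\ms\|^2}{2M}.$$
Consequently,
\begin{equation}\label{cvx}
\ms^T\md\ge\Delta[F(\uu)]-\delta,\qquad\ms^T\uu\ge F(\uu)+\frac{\|\ms\|^2}{2M}-\delta.
\end{equation}

We multiply \eqref{err} in turn by $\md$, $\uu$ and $\pp$. For $\md$ we use \eqref{cvx} and
$$\md^T\KK(\md-\md_-)=\Delta\big[\tfrac12\|\md\|_{\KK}^2\big]+2\delta,\qquad
\md^T\BB\uu\ge\Delta\big[\tfrac12\|\uu\|_{\BB}^2\big],\qquad
\md^T\BB\pp_-=\Delta[\pp^T\BB\uu]-\tau\|\uu\|_{\BB}^2.$$
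This gives
\begin{equation}\label{testd}
\Delta\big[\tfrac12\|\md\|_{\KK}^2+F(\uu)+\tfrac12\|\uu\|_{\BB}^2+\pp^T\BB\uu\big]+\varepsilon\|\md\|^2+\delta\le\tau\|\uu\|_{\BB}^2+\me^T\md.
\end{equation}
For $\uu$ we use \eqref{cvx} and
$$\uu^T\KK(\md-\md_-)=\Delta[\md^T\KK\uu]-\md_-^T\KK\md,\qquad
\uu^T\md\ge\Delta\big[\tfrac12\|\uu\|^2\big],\qquad
\uu^T\BB\pp=\tfrac1\tau(\pp-\pp_-)^T\BB\pp\ge\Delta\big[\tfrac1{2\tau}\|\pp\|_{\BB}^2\big].$$
This gives
\begin{equation}\label{testu}
\Delta\big[\md^T\KK\uu+\tfrac\varepsilon2\|\uu\|^2+\tfrac1{2\tau}\|\pp\|_{\BB}^2\big]+F(\uu)+\frac{\|\ms\|^2}{2M}+(1-\tau)\|\uu\|_{\BB}^2\le\md_-^T\KK\md+\delta+\me^T\uu.
\end{equation}
For $\pp$, put $\mz=\KK\md+\varepsilon\uu$ and $\mz_-=\KK\md_-+\varepsilon(\uu-\md)$. The first two terms of \eqref{err} sum to $\mz-\mz_-$, and $(\mz-\mz_-)^T\pp=\Delta[\mz^T\pp]-\tau\mz_-^T\Pi\uu$. Since $M\|\pp\|^2\le\|\pp\|_{\BB}^2$, we also have
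$$|\ms^T\pp|\le\frac{\|\ms\|^2}{M}+\frac14\|\pp\|_{\BB}^2,\qquad|\uu^T\BB\pp|\le\|\uu\|_{\BB}^2+\frac14\|\pp\|_{\BB}^2.$$
This gives
\begin{equation}\label{testp}
\Delta[\mz^T\pp]+\frac12\|\pp\|_{\BB}^2\le\frac{\|\ms\|^2}{M}+\|\uu\|_{\BB}^2+\tau\mz_-^T\Pi\uu+\me^T\pp.
\end{equation}

Let $X=\sqrt\varepsilon\|\md\|$, $X_-=\sqrt\varepsilon\|\md_-\|$ and $Y=\sqrt{\tau E^{k+1}}$. Add \eqref{testd}, \eqref{testu} and \eqref{testp} with weights $1$, $3\tau$ and $\tau$. The expressions inside $\Delta$ sum to $V-\frac\varepsilon3\|\md\|^2$. When collected on the left, $\delta$ and $\|\ms\|^2$ have nonnegative coefficients. The coefficients of $F(\uu)$, $\|\uu\|_{\BB}^2$ and $\|\pp\|_{\BB}^2$ are $3\tau$, $\tau(1-3\tau)$ and $\tau/2$, each at least $\tau/2$. Therefore
\begin{equation}\label{sum}
V^{k+1}-V^k+\frac23X^2+\frac13X_-^2+\frac12Y^2\le3\tau\md_-^T\KK\md+\tau^2\mz_-^T\Pi\uu+\me^T\big(\md+\tau(3\uu+\pp)\big).
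\end{equation}
By \eqref{small}, $\tau\sqrt\varepsilon\|\uu\|\le Y/4$ and $\tau\sqrt\varepsilon\|3\uu+\pp\|\le Y$. By \eqref{cond} and $\tau\le1/10$, the three terms on the right of \eqref{sum} are at most
$$\frac3{10}XX_-,\qquad\Big(\frac{X+X_-}{10}+\frac Y4\Big)\frac Y4,\qquad\frac{(X+X_-)(X+Y)}{10},$$
respectively. Their sum is
$$\frac{X^2}{10}+\frac25XX_-+\frac{(X+X_-)Y}{8}+\frac{Y^2}{16}
\le\frac{29}{80}X^2+\frac{21}{80}X_-^2+\frac3{16}Y^2
\le\frac5{12}X^2+\frac13X_-^2+\frac14Y^2.$$
Substitution in \eqref{sum} gives $V^{k+1}-V^k\le-\frac14(X^2+Y^2)$, which is \eqref{descent}. $\Box$

\end{document}
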